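\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\bN}{\bar{\mathcal N}}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Identifiability of dynamic networks beyond dources and dinks: locked pairs, and a sharp threshold for dense random topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
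\maketitle

\begin{abstract}
The paper \cite{MGB} showed that generic identifiability of a dynamic network requires each node to be excited or measured, each source and dource to be excited, and each sink and dink to be measured. It proved a converse for the omission of one excitation or one measurement. We strengthen both results. First, for any topology, we find a further local requirement: in each \emph{locked pair} of nodes, the first must be excited or the second measured. The conditions then become necessary and sufficient whenever the unexcited nodes have disjoint closed in-neighborhoods and the unmeasured nodes have disjoint closed out-neighborhoods. Second, we prove a converse for dense random topologies that places no restriction on where the omissions lie. Let each edge among $n$ nodes be present independently with a fixed probability $p\in(0,1)$. With probability tending to one as $n\to\infty$, every pattern that excites or measures each node identifies the network, provided the product of the numbers of excited and measured nodes exceeds the number of edges by at least $n^{29/15}$. In the usual single-frequency formulation, no pattern does so if this product is below the number of edges. In that formulation, the minimal number of excitations plus measurements for these random networks is exactly $n$ if $p<1/4$, and $(2\sqrt p+o(1))n$ otherwise.
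\end{abstract}

\section{Introduction}

This paper asks which nodes of a dynamic network have to be excited, and which have to be measured, if all its transfer functions are to be recovered. We work in the framework of \cite{VdH}, in which signals sit on the nodes of a known directed graph and each edge carries an unknown transfer function, or module.

When every node is excited, the question is settled by the disjoint-path conditions of \cite{HGB}. Partial excitation combined with partial measurement was taken up in \cite{BGH}, where it was shown that no node can be left both unexcited and unmeasured. A choice of excited and measured nodes is now known as an excitation and measurement pattern (EMP), and it is \emph{valid} if it makes the network generically identifiable \cite{MB}. Valid EMPs have been characterized for trees \cite{BGH} and loops \cite{loops,Cheng}, and sufficient conditions are available for acyclic networks \cite{ChengDAG}.

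For arbitrary topologies, Mapurunga, Gevers and Bazanella \cite{MGB} discovered that certain nodes, the dources, must be excited, and that others, the dinks, must be measured. They also determined exactly when a single excitation or a single measurement can be omitted. Other general necessary conditions count the independent entries of the input-output matrix \cite{Cheng}. Legat and Hendrickx gave a rank test for \emph{local} identifiability \cite{LH}, separate necessary and sufficient path conditions for a decoupled variant \cite{LHpath}, and a characterization for separable networks with known internal modules \cite{LHsep}. Hansson recently showed that local identifiability does not imply identifiability \cite{Hansson}, so the rank test does not certify that an EMP is valid. To our knowledge, it has remained open how many excitations and measurements a typical network needs, and where they may be placed.

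We make two contributions. The first applies to every topology. We show that omitting an excitation at one node can conflict with omitting a measurement at another, and we describe all such conflicts by a local connectivity test. This gives an exact criterion for EMPs whose omissions are \emph{scattered}, that is, have disjoint neighborhoods.

The second, which is the main result, treats omissions in arbitrary positions. In a large random network of fixed edge density, an EMP that excites or measures every node is valid as soon as its input-output matrix has slightly more entries than there are modules. This holds for all EMPs at once, including those chosen after inspecting the graph. Thus the single omission of \cite{MGB} is extended, for these networks, to a number of omissions that is linear in the number of nodes and asymptotically as large as a count of unknowns permits.

Related questions on random patterns arise for tensor codes \cite{PSZ} and in graph rigidity \cite{KLM}. In those problems the codes or the vertex positions can be chosen freely. Here the analogous objects are built from the very modules that are to be identified, and we use no result from those works.

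Section~\ref{sec:defs} fixes the setting and recalls the known conditions. Section~\ref{sec:pairs} deals with locked pairs, and Section~\ref{sec:random} with random networks. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Definitions, Notations and Preliminaries}\label{sec:defs}

The network is described by
\begin{equation}
w=Gw+Br,\qquad y=Cw,
\end{equation}
where $B$ and $C$ select the excited and the measured nodes. The entry $G_{ij}$ is an unknown module if $j\to i$ is an edge, and is zero otherwise. The graph has no self-loops and no isolated nodes. We write
\[
A=I-G,\qquad T=A^{-1},\qquad M(G)=CTB,
\]
and use the following notations.
\begin{itemize}
\item $\cW$ is the set of the $n$ nodes, and $\cE$ the set of edges.
\item $\cB$ and $\cC$ are the sets of excited and measured nodes.
\item $\cU=\cW\setminus\cB$ and $\cV=\cW\setminus\cC$.
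\item $\cN_j^-$ and $\cN_j^+$ are the sets of in- and out-neighbors of $j$.
\item $\bN_j^\pm=\cN_j^\pm\cup\{j\}$ are the closed neighborhoods.
\item $e_i$ is the $i$-th unit vector, and $A_{I,J}$ is the submatrix with rows $I$ and columns $J$. A colon stands for all indices.
\end{itemize}
Row $u$ of $A$ is supported on $\bN_u^-$, and column $v$ on $\bN_v^+$.

As in \cite{LH,Hansson}, we work at one frequency, so that a network matrix is a point $G\in\CC^{\cE}$ with $I-G$ invertible. A property is \emph{generic} if it holds outside a proper algebraic subset.

\begin{definition}\label{def:valid}
The EMP $(\cB,\cC)$ is \textbf{valid} if, for generic $G$, the only network matrix $G'$ with $M(G')=M(G)$ is $G$. Its \textbf{cardinality} is $|\cB|+|\cC|$. A valid EMP of least cardinality is \textbf{minimal}.
\end{definition}

A valid EMP also identifies rational modules, without any knowledge of their orders. Indeed, let the exceptional set lie in the zero set of a polynomial $f\ne0$. If each module has its own free gain, then $f(G(z))\not\equiv0$ for almost all parameters. Any $G'(z)$ with the same input-output matrix then agrees with $G(z)$ at all but finitely many $z$. Our new necessary condition will be proved for rational modules as well. Only the counting bound in Proposition~\ref{prop:known}, and the optimality statements drawn from it, rely on the single-frequency formulation.

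\begin{definition}[\cite{MGB}]
A node $u$ is a \textbf{source or dource} if $\bN_u^-\subset\cN_i^-$ for some node $i$. A node $v$ is a \textbf{sink or dink} if $\bN_v^+\subset\cN_j^+$ for some node $j$.
\end{definition}

\begin{proposition}[\cite{BGH,MGB,LH}]\label{prop:known}
A valid EMP satisfies $\cB\cup\cC=\cW$ and $|\cB||\cC|\ge|\cE|$. It excites the sources and dources, and it measures the sinks and dinks.
\end{proposition}

The new notion of this paper concerns two nodes.

\begin{definition}
For nodes $u,v$, let $\Gamma(u,v)$ be the bipartite graph with a row vertex for each $i\in\bN_v^+$ and a column vertex for each $j\in\bN_u^-$. Row $i$ and column $j$ are adjacent when $j\to i$ is \emph{not} an edge of the network, in particular when $i=j$. The ordered pair $(u,v)$ is \textbf{locked} if $\Gamma(u,v)$ is disconnected.
\end{definition}

Every pair $(u,u)$ is locked, because row $u$ and column $u$ form a component of $\Gamma(u,u)$ and $u$ is not isolated.

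We close this section with two technical lemmas. Primes refer to a second network matrix $G'$. Part (a) of the first lemma is standard; see \cite{LH} for the differential.

\begin{lemma}\label{lem:algebra}
(a) We have $M(G')-M(G)=CT(G'-G)T'B$. The differential of $M$ at $G$ is $\Delta\mapsto CT\Delta TB$, acting on matrices supported on the edges.

(b) An $n\times n$ matrix $\Delta$ satisfies $CT\Delta T'B=0$ if and only if, for some matrices $X$ and $Y$,
\begin{equation}\label{eq:XY}
\Delta=A_{:,\cV}X+YA'_{\cU,:}.
\end{equation}
\end{lemma}
\begin{proof}
Part (a) follows from $T'-T=T(A-A')T'$. For (b), $T\Delta T'$ vanishes on $\cC\times\cB$ exactly when it is the sum of a matrix supported on the rows $\cV$ and one supported on the columns $\cU$. Multiply by $A$ on the left and by $A'$ on the right.
\end{proof}

Let $\cT(G)$ denote the image of the differential. The next argument is due to Connelly, who used it in rigidity theory \cite{Connelly}.

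\begin{lemma}\label{lem:fibre}
Let the differential of $M$ be injective on a nonempty Zariski-open set $\Omega$. Then, for generic $G$, every $G'$ with $M(G')=M(G)$ lies in $\Omega$ and has $\cT(G')=\cT(G)$.
\end{lemma}
\begin{proof}
The closure of the image of $M$ is an irreducible variety of dimension $|\cE|$. Its singular locus has smaller dimension, and so does the closure of the image of the complement of $\Omega$. For generic $G$, the point $M(G)$ avoids both. Then $G,G'\in\Omega$, and both $\cT(G)$ and $\cT(G')$ equal the tangent space at $M(G)$.
\end{proof}

\section{A necessary condition on locked pairs}\label{sec:pairs}

The following theorem extends Theorem III.1 of \cite{MGB}. The requirement that each node be excited or measured is the case $u=v$ of its third condition.

\begin{theorem}\label{thm:nec}
In any network, an EMP is valid only if
\begin{enumerate}
\item no source or dource is unexcited;
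\item no sink or dink is unmeasured;
\item for each locked pair $(u,v)$, node $u$ is excited or node $v$ is measured.
\end{enumerate}
\end{theorem}
\begin{proof}
Only 3) is new. Let $(u,v)$ be locked with $u\in\cU$ and $v\in\cV$, and let all modules of $G$ be nonzero. Split $\Gamma(u,v)$ into two nonempty parts with no adjacency between them. Let their row sets be $I_1,I_2$ and their column sets $J_1,J_2$, numbered so that $u\notin I_2$. Split $h=A_{:,v}=h_1+h_2$ and $g=A_{u,:}=g_1+g_2$ accordingly. For small $\tau\neq0$, put
\[
\sigma=\frac{\tau}{1+\tau A_{uv}},\qquad \Delta=\sigma h_2g_1-\tau h_1g_2 .
\]
The support of $\Delta$ is $(I_2\times J_1)\cup(I_1\times J_2)$, and all these positions are edges of the network. The support is nonempty, since both parts and both sides of $\Gamma(u,v)$ are nonempty. Hence $G'=G+\Delta$ is a network matrix different from $G$.

Row $u$ of $A'$ is $g'=g+\tau A_{uv}g_2=g_1+(\tau/\sigma)g_2$. Therefore
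\[
\Delta=h(\sigma g_1)-(\sigma h_1)g',
\]
which has the form \eqref{eq:XY}. Lemma~\ref{lem:algebra} gives $M(G')=M(G)$.
\end{proof}

The same construction works for rational modules with $T$ proper and stable. Take $\tau(z)=t\,d(z)^2z^{-N}$, where $d$ is the product of the denominators of the modules, $N$ is large and $t$ is small. Then $\Delta$ is strictly proper, stable and small, so $T'=(I-T\Delta)^{-1}T$ is proper and stable.

Call an EMP \textbf{scattered} if the sets $\bN_u^-$, $u\in\cU$, are pairwise disjoint, and the sets $\bN_v^+$, $v\in\cV$, are pairwise disjoint. The first family may overlap the second.

\begin{theorem}\label{thm:scattered}
In any network, a scattered EMP is valid if and only if it satisfies conditions 1)--3) of Theorem~\ref{thm:nec}.
\end{theorem}
\begin{proof}
Assume 1)--3). Let $G$ and $G'$ have all their modules nonzero, and let $\Delta$ be supported on the edges with $CT\Delta T'B=0$. Write $\Delta$ as in \eqref{eq:XY}. Since the EMP is scattered, each row of $A_{:,\cV}$ and each column of $A'_{\cU,:}$ has at most one nonzero entry.

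Suppose $i$ lies in no $\bN_v^+$ with $v\in\cV$. For each $u\in\cU$, condition 1) provides $j\in\bN_u^-$ such that $j\to i$ is not an edge. Then $0=\Delta_{ij}=Y_{iu}A'_{uj}$, so $Y_{iu}=0$. Thus row $i$ of $\Delta$ vanishes. Dually, by 2), column $j$ vanishes if $j$ lies in no $\bN_u^-$ with $u\in\cU$.

The remaining entries lie in blocks $\bN_v^+\times\bN_u^-$, on which
\[
\frac{\Delta_{ij}}{A_{iv}A'_{uj}}=\frac{X_{vj}}{A'_{uj}}+\frac{Y_{iu}}{A_{iv}} .
\]
Label column $j$ of $\Gamma(u,v)$ by $X_{vj}/A'_{uj}$ and row $i$ by $-Y_{iu}/A_{iv}$. Adjacent vertices have equal labels, since $\Delta_{ij}=0$ for them. By 3) the graph is connected, so all labels agree and the block vanishes. Hence $\Delta=0$.

Taking $G'=G$ shows that the differential is injective when all modules are nonzero. By Lemma~\ref{lem:fibre}, for generic $G$, every $G'$ with $M(G')=M(G)$ has nonzero modules. Taking $\Delta=G'-G$ then gives $G'=G$.
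\end{proof}

The last step but one in the analysis of $\Delta$ resembles the connectivity criterion for rank-one matrix completion \cite{SC}. The converse results in Section IV of \cite{MGB} are the cases $|\cU|+|\cV|=1$ of Theorem~\ref{thm:scattered}. The case $|\cU|=|\cV|=1$ gives the following.

\begin{corollary}
Some valid EMP leaves $u$ unexcited and $v$ unmeasured if and only if $u$ is not a source or dource, $v$ is not a sink or dink, and $(u,v)$ is not locked.
\end{corollary}

\section{In dense random networks, only a count remains}\label{sec:random}

We now allow the omissions to be numerous and placed anywhere. This is our main result.

\begin{theorem}\label{thm:main}
Fix $0<p<1$, and draw each of the $n(n-1)$ possible edges independently with probability $p$. With probability tending to one as $n\to\infty$, every EMP such that
\begin{equation}\label{eq:hyp}
\cB\cup\cC=\cW\quad\text{and}\quad|\cB||\cC|\ge|\cE|+n^{29/15}
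\end{equation}
is valid.
\end{theorem}

By Proposition~\ref{prop:known}, the first condition is necessary, and so is the second without the term $n^{29/15}=o(|\cE|)$.

The proof has four steps. We first extract some deterministic properties of the graph. We then restrict to network matrices in which most columns of $A_{:,\cV}$ are confined to small blocks. For these, a dimension count controls the kernel of the differential. Finally, we pass from the differential to global uniqueness.

Throughout this section, $n$ exceeds a bound depending only on $p$. We put $q=1-p$ and
\[
\eps=n^{-1/15},\quad \kappa=n^{9/10},\quad s=\lceil n^{1/7}\rceil,\quad \ell=\lceil\log^2n\rceil .
\]
These satisfy $\kappa+s^2\ell=o(\eps n)$, $s\ell=o(n^{3/20})$ and $\ell+\sqrt s\log n=o(\eps s)$.

We write $S[x]$ for the random subset of $S$ that contains each element independently with probability $x$. For a family of vectors $y=(y_i)_{i\in S}$ and $N\subset S$, let $\rk_y(N)$ be the rank of $\{y_i:i\in N\}$. Let $\rk_{y/R}(N)$ be its rank modulo a subspace $R$.

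\subsection{Properties of the graph}

\begin{lemma}\label{lem:mix}
With probability tending to one, the following hold.
\begin{itemize}
\item[(M1)] For every $S\subset\cW$ with $|S|\le n^{3/20}$, and every family of complex vectors $(y_i)_{i\in S}$,
\[
\Big|\sum_{j\in\cW}\rk_y(\bN_j^+\cap S)-n\,\EE\rk_y(S[p])\Big|\le\kappa .
\]
\item[(M2)] For all $v\ne j$, we have $|\bN_j^+|\le pn+\kappa$ and $|\cN_v^+\setminus\bN_j^+|\ge pqn/2$.
\item[(M3)] For any two disjoint sets of $\ell$ nodes, some edge goes from the first to the second.
\end{itemize}
\end{lemma}
\begin{proof}
Property (M2) follows from Hoeffding's inequality \cite{Hoeffding}, and (M3) fails with probability at most $n^{2\ell}q^{\ell^2}\to0$.

For (M1) we count zero patterns, as is done for the minrank of random graphs in \cite{Alon}. By \cite{RBG}, a list of $h$ polynomials of degree at most $d$ in $N$ variables has at most $\binom{hd+N}{N}$ zero patterns. If $|S|=m$, the function $\rk_y$ is determined by the zero pattern of the at most $4^m$ minors of an $m\times m$ matrix. So there are $\exp(O(m^3))$ such functions, and $\exp(O(n^{9/20}))$ pairs $(S,\rk_y)$ in all.

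Fix one pair. The terms with $j\notin S$ are independent copies of $\rk_y(S[p])$, which lies in $[0,n^{3/20}]$. The other terms change the difference by at most $n^{3/10}$. By Hoeffding's inequality, the bound fails with probability at most $2\exp(-n^{1/2}/2)$. A union bound finishes the proof.
\end{proof}

We shall use two consequences of (M1).
\begin{itemize}
\item[(C1)] The image of a subspace $R$ modulo $\spn\{y_i:i\in N\}$ has dimension $\dim R+\rk_{y/R}(N)-\rk_y(N)$. The sum of this dimension over the sets $N=\bN_j^+\cap S$ is therefore within $2\kappa$ of $n$ times its mean at $N=S[p]$.
\item[(C2)] If $|S|$ is bounded by a constant, the fraction of nodes $j$ for which $\bN_j^+\cap S$ has a given property is within $o(1)$ of the probability that $S[p]$ has it. This follows by inclusion--exclusion, since the indicator of $N\cap S'\ne\emptyset$ is a rank function for every $S'\subset S$.
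\end{itemize}
Taking $|S|=1$ in (M1) also gives $\big||\cE|-pn^2\big|\le2n\kappa$.

From here on, we fix a graph that satisfies (M1)--(M3) and whose reverse does too, and we fix any EMP satisfying \eqref{eq:hyp}. Reversing the edges and exchanging $\cB$ with $\cC$ transposes $M$, so we may assume $|\cC|\ge|\cB|$. With $\alpha=|\cC|/n$ and $\beta=|\cB|/n$, we then have
\begin{equation}\label{eq:ab}
\alpha\beta\ge p+\eps/2,\quad \alpha\ge\sqrt p,\quad |\cU|\ge|\cV|,\quad\cU\cap\cV=\emptyset .
\end{equation}

An unfavorable EMP can make an unexcited node look like a dource when only measured in-neighbors are counted. The next lemma shows that there are few such nodes.

\begin{lemma}\label{lem:Z}
There are constants $\delta>0$ and $t$, depending only on $p$, a set $Z\subset\cU$ with $|Z|<3t$, and sets $J_u\subset\cN_u^-$ for $u\in\cU$, such that:
\begin{itemize}
\item $|J_u\setminus\bN_i^-|\ge\delta n$ for every $i\ne u$;
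\item if $u\notin Z$, then $J_u\subset\cC$;
\item if $u\in Z$, then $\bN_j^+\cap Z=\{u\}$ for all $j\in J_u$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $\theta\in(\sqrt p,1)$, and then an integer $t$ such that
\[
2\omega:=\sqrt p-p/\theta-q^{(1-\theta)t}>0 .
\]
Let $Z$ consist of the $u\in\cU$ for which some node $i(u)\ne u$ has $|(\cC\cap\cN_u^-)\setminus\bN_{i(u)}^-|<\omega n/(2t)$.

Suppose $|Z|\ge3t$. The graph of a map without fixed points is $3$-colorable. Hence some $Z'\subset Z$ of size $t$ is disjoint from $i(Z')$. Let $N=(Z'\cup i(Z'))[p]$. By Markov's inequality, with probability at least $1-p/\theta$, at least $(1-\theta)t$ nodes $u\in Z'$ have $i(u)\notin N$. Given this, the probability that none of them lies in $N$ is at most $q^{(1-\theta)t}$.

By (C2), for all but $(\sqrt p-\omega)n$ nodes $j$, some $u\in Z'$ has $j\in\bN_u^-\setminus\bN_{i(u)}^-$. At least $\omega n$ such nodes $j$ are in $\cC$. One $u\in Z'$ accounts for at least $\omega n/t$ of them, which contradicts $u\in Z$.

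So $|Z|<3t$. Put $J_u=\cC\cap\cN_u^-$ for $u\notin Z$, and $J_u=\{j\ne u:\bN_j^+\cap Z=\{u\}\}$ for $u\in Z$. In the latter case, (C2) gives $|J_u\setminus\bN_i^-|\ge pq^{3t}n/2$. Take $\delta=\min\{\omega/(2t),\,pq^{3t}/2\}$.
\end{proof}

\subsection{Network matrices with a block structure}

Partition $\cW$ into blocks: $Q_0=Z$, and further blocks of sizes between $s$ and $2s$. We require of each block $Q\ne Q_0$ that
\begin{equation}\label{eq:fair}
\big||P\cap Q|-|P||Q|/n\big|\le\sqrt s\log n
\end{equation}
whenever $P$ is one of the sets $\cU$, $\cV$, $\bN_j^+$ or $\cN_v^+\setminus\bN_j^+$. A random partition of $\cW\setminus Z$ does this, by Hoeffding's inequality for sampling without replacement and a union bound over $O(n^3)$ pairs $(P,Q)$.

Let $\cA$ be the affine space of matrices $A=I-G$ such that $A_{Q,\cV\setminus Q}=0$ for all blocks $Q\ne Q_0$. The rows in $Z$ and the columns in $\cC$ are subject to no new constraint. Since $I\in\cA$, a generic member is invertible.

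For $A\in\cA$ and a block $Q$, let $F$ be the quotient of $\CC^Q$ by the column span of $A_{Q,\cV\cap Q}$. Let $\pi_Q:\CC^n\to F$ be restriction to $Q$ followed by the quotient map. Put
\[
f_i=\pi_Qe_i,\quad F(N)=\spn\{f_i:i\in N\},\quad F_j=F(\bN_j^+).
\]
Thus $\dim F\le2s$, and $f_i=0$ for $i\notin Q$. For the block $Q_0$ we have $F=\CC^Z$. Finally, let $\cN_j^*=\bN_j^+$ for $j\in\cC$, and $\cN_j^*=\cN_j^+$ for $j\in\cV$.

\begin{lemma}\label{lem:blocks}
For generic $A\in\cA$, the rank $\rho$ of $A_{\cU,\cV}$ is at least $|\cV|-\eps n/10$, and each block $Q$ has the following properties.
\begin{itemize}
\item[(i)] For every $j$, the matrix $A_{Q\setminus\cN_j^*,\cV\cap Q}$ has full column rank. In particular, the $f_i$ with $i\in\cN_j^*\cap Q$ are independent.
\item[(ii)] For every subspace $R\subset F$,
\[
\sum_{j\in\cW}\dim(F_j\cap R)\le(|\cB|-\eps n/5)\dim R .
\]
\item[(iii)] If $u\in\cU$ and $y\in F\setminus\spn(f_u)$, then $y\notin F_j$ for at least $\delta n/2$ nodes $j\in J_u$.
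\end{itemize}
\end{lemma}
\begin{proof}
Distinct matchings of rows to columns contribute distinct monomials to a minor of $A$. So the generic rank of a submatrix is the largest size of a matching among its entries that are not identically zero.

In a block $Q\ne Q_0$, take a maximal matching by edges from $\cV\cap Q$ to $\cU\cap Q$. By (M3), \eqref{eq:ab} and \eqref{eq:fair}, it misses at most $\ell+2\sqrt s\log n=o(\eps s)$ nodes of $\cV\cap Q$. There are at most $n/s$ such blocks, which gives the bound on $\rho$.

Next, let $Q\ne Q_0$ and $N\subset Q$. We claim that $A_{Q\setminus N,\cV\cap Q}$ has full column rank under two conditions:
\begin{itemize}
\item $|N|\le|\cC\cap Q|-\ell$;
\item each $v\in\cV\cap Q$ has at least $\ell$ out-neighbors in $Q\setminus N$, except possibly one, which lies outside $N$.
\end{itemize}
We check Hall's condition. For a set of fewer than $\ell$ columns it follows from the second condition, the exceptional column being matched to its own row. For a set of at least $\ell$ columns, (M3) shows that their closed out-neighborhoods miss fewer than $\ell$ nodes. They therefore cover at least $|Q\setminus N|-\ell\ge|\cV\cap Q|$ rows. This proves the claim.

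For $N=\cN_j^*\cap Q$, (M2) and \eqref{eq:fair} give $|N|\le(p+o(1))|Q|$, whereas $|\cC\cap Q|\ge(\sqrt p-o(1))|Q|$. Each $v\ne j$ has at least $pqs/3$ out-neighbors in $Q\setminus N$, and $j\notin N$ if $j\in\cV$. The claim yields (i).

Now put $x=\alpha-\eps/4$, so that $p\le x\le1-\eps/4$, and take $N=Q[x]$. The mean of $|N|$ is at most $|\cC\cap Q|-\eps s/4+\sqrt s\log n$. Each $v$ has on average at least $\eps pqs/12$ out-neighbors in $Q\setminus N$. Each of these counts deviates from its mean by more than $\sqrt s\log n$ with probability at most $2\exp(-\log^2n)$. The claim thus gives
\begin{equation}\label{eq:indep}
\Pr\big[(f_i)_{i\in Q[x]}\text{ is dependent}\big]\le n^{-2}.
\end{equation}
For $Q_0$, both (i) and \eqref{eq:indep} are trivial. The rest of the proof covers all blocks.

(ii) Let $R\ne0$ and $\mu(N)=|N|-\rk_{f/R}(N)$ for $N\subset Q$. Then $\mu(N)\ge\dim(F(N)\cap R)$, with equality when $(f_i)_{i\in N}$ is independent. Hence $\EE\mu(Q[x])\le\dim R+2sn^{-2}$.

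We obtain $Q[p]$ from $Q[x]$ by retaining each element with probability $p/x$. This multiplies the mean cardinality by $p/x$. It multiplies the mean rank by at least $p/x$, as one sees by following a basis. So $\EE\mu(Q[p])\le(p/x)\,\EE\mu(Q[x])$. Since $\mu$ is a difference of two rank functions, (M1) gives
\[
\sum_j\dim(F_j\cap R)\le n(p/x)\dim R+2\kappa+1 .
\]
By \eqref{eq:ab} we have $p/x\le\beta-\eps/4$, and (ii) follows.

(iii) Let $N=Q[p]$. For $i\in Q\setminus\{u\}$, consider the events
\begin{align*}
E_i&=\{y\in F(N\setminus\{i\})\},\\
E_i'&=\{f_i\in\spn(y)+F(N\setminus\{i\})\}.
\end{align*}
If $E_i$, $E_i'$ and $i\in N$ all occur, then $N$ is dependent. These three events are increasing, so they are positively correlated by Harris's inequality \cite{Harris}. With \eqref{eq:indep} and $p\le x$, this gives
\[
\Pr[E_i]\Pr[E_i']\le\eta^2,\qquad\eta:=1/(n\sqrt p).
\]
Thus either $\Pr[E_i]\le\eta$ for some $i$, or $\Pr[E_i']\le\eta$ for all $i$. If $y\in F(N)$, then some $E_i'$ occurs, because $y\notin\spn(f_u)$. So in the second case $\Pr[y\in F(N)]\le2s\eta$.

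In both cases there is a node $i\ne u$ with $\Pr[y\in F(N\setminus\{i\})]=o(1)$. By (C1) with $R=\spn(y)$, only $o(n)$ nodes $j$ have $y\in F(\bN_j^+\setminus\{i\})$. This last space equals $F_j$ for each of the at least $\delta n$ nodes $j\in J_u\setminus\bN_i^-$.
\end{proof}

\subsection{The kernel of the differential}

The next lemma is the core of the proof. It sorts solutions by a subspace that they span and counts dimensions, a method familiar from general representations of quivers \cite{CB}.

\begin{lemma}\label{lem:core}
Fix $k\in\cC$ and a block $Q$. For generic $A\in\cA$, any vectors $y_u\in F$, $u\in\cU$, such that
\begin{equation}\label{eq:cols}
\sum_{u\in\cU}A_{uj}y_u\in F_j\qquad\text{for all }j\ne k
\end{equation}
satisfy $y_u\in\spn(f_u)$ for all $u\in\cU$.
\end{lemma}
\begin{proof}
We divide the offending solutions into finitely many types. For each type, the matrices $A$ that admit such a solution form a constructible set. We let some entries of $A$ vary, fix the others generically, and show that this set has positive codimension in the resulting slice. The varying entries never belong to $A_{Q,\cV\cap Q}$, so $F$ and the $F_j$ stay fixed.

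\emph{Case 1: at most $2s\ell$ of the $y_u$ are nonzero.} Fix the support of $y$ and a node $u$ with $y_u\notin\spn(f_u)$. Vary the entries $A_{uj}$ with $j\in J_u$. They are free in $\cA$ and lie outside $A_{Q,\cV\cap Q}$, since either $J_u\subset\cC$ or $u\in Z$.

The family $y$ depends on at most $4s^2\ell$ parameters. Given $y$, each $j\in J_u\setminus\{k\}$ with $y_u\notin F_j$ allows at most one value of $A_{uj}$ in \eqref{eq:cols}. By (iii) there are at least $\delta n/2-1>4s^2\ell$ such $j$. So the codimension is positive.

\emph{Case 2: more than $2s\ell$ of the $y_u$ are nonzero.} Choose $S_1\subset\cU$ indexing a basis of the span of all the $y_u$. Choose $S_2$ in the same way among the remaining nodes, and continue up to $S_\ell$. The corresponding spans satisfy
\[
R_1\supset\dots\supset R_\ell=:R\ne0 .
\]
Put $S=S_1\cup\dots\cup S_\ell$ and $r=\dim R$. Then $|S|\le2s\ell$, and $y_u\in R$ for $u\notin S$.

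We first show that all but $3\kappa$ of the nodes $j\in\cC$ satisfy
\begin{equation}\label{eq:sees}
j\ne k\quad\text{and}\quad R\subset\spn\{y_u:u\in\cN_j^+\cap\cU\}.
\end{equation}
Reveal $S[p]$ on $S_1,S_2,\dots$ in turn. Let $d_a$ be the dimension of the image of $R_a$ modulo the vectors selected from $S_1\cup\dots\cup S_a$. The image of $R_{a+1}$ modulo these same vectors has dimension at most $d_a$, and it has a basis indexed by a subset of $S_{a+1}$. Each element of that basis is selected with probability $p$. Hence $\EE d_{a+1}\le q\,\EE d_a$, and $\EE d_\ell\le2sq^\ell\le1/n$. By (C1), at most $2\kappa+1$ nodes $j$ fail to have $R\subset\spn\{y_u:u\in\bN_j^+\cap S\}$. Discarding $S$ and $k$ as well proves the assertion.

Now fix the sets $S_1,\dots,S_\ell$. Vary the entries on the edges from $\cC$ to $\cU$, and let $d$ be their number. The matrix $A_{\cU,\cV}$ stays fixed. Choose $(y_u)_{u\in S}$, which takes at most $4s^2\ell$ parameters and determines $R$.

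The other $y_u$ lie in $R$ and obey \eqref{eq:cols} for all $j\in\cV$. The difference of two solutions is sent into $\bigoplus_{v\in\cV}(F_v\cap R)$ by the linear map
\[
R^{\cU\setminus S}\to R^{\cV},\qquad (y_u)_u\mapsto\Big(\sum_uA_{uv}y_u\Big)_v .
\]
The kernel of this map has dimension at most $r(|\cU|-\rho)$. So these vectors range over a set of dimension at most
\begin{equation}\label{eq:count1}
r(|\cU|-\rho)+\sum_{v\in\cV}\dim(F_v\cap R).
\end{equation}

Given all of $y$, the conditions \eqref{eq:cols} with $j\in\cC$ are affine in the varying entries, and different $j$ involve different entries. When \eqref{eq:sees} holds, condition $j$ has rank at least $r-\dim(F_j\cap R)$. So the admissible entries form a set of dimension at most
\begin{equation}\label{eq:count2}
d-r|\cC|+3\kappa r+\sum_{j\in\cC}\dim(F_j\cap R).
\end{equation}
Add \eqref{eq:count1} and \eqref{eq:count2}, apply (ii), and use $|\cU|+|\cB|-|\cC|=|\cV|$. The sum is at most
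\[
d+r\big(|\cV|-\rho+3\kappa-\eps n/5\big)\le d-\eps n/20 .
\]
Adding the $4s^2\ell$ parameters of $(y_u)_{u\in S}$ still leaves less than $d$.
\end{proof}

We now return to unrestricted network matrices. For $k\in\cC$, let $\mathcal L_k$ be the space of matrices supported on the edges, the diagonal and column $k$.

\begin{lemma}\label{lem:kernel}
For generic $G$ and every $k\in\cC$, the kernel of $\Delta\mapsto CT\Delta TB$ on $\mathcal L_k$ is spanned by the matrices
\begin{equation}\label{eq:trivial}
e_uA_{u,:}\ \ (u\in\cU),\qquad A_{:,v}e_v^\top,\ \ A_{:,v}e_k^\top\ \ (v\in\cV).
\end{equation}
\end{lemma}
\begin{proof}
These matrices always lie in the kernel, by Lemma~\ref{lem:algebra}. At a generic point, the dimension of the kernel is smallest and the rank of the family \eqref{eq:trivial} is largest. It therefore suffices to prove the statement at one point, and we take a generic $A\in\cA$.

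Let $\Delta=A_{:,\cV}X+YA_{\cU,:}$ lie in $\mathcal L_k$. For each block $Q\ne Q_0$ we have $\pi_QA_{:,\cV}=0$. Hence the vectors $y_u=\pi_QY_{:,u}$ satisfy \eqref{eq:cols}, and Lemma~\ref{lem:core} gives $\pi_QY_{:,u}\in\spn(\pi_Qe_u)$.

After subtracting multiples of the $e_uA_{u,:}$ from $\Delta$, we may thus assume $\pi_QY=0$ for all $Q\ne Q_0$. Then $Y$ agrees outside the rows $Z$ with $A_{:,\cV}X_0$ for some $X_0$. Absorbing $X_0A_{\cU,:}$ into $X$, we may assume that $Y$ is supported on the rows $Z$.

Next, subtract multiples of the $A_{:,v}e_v^\top$ to make $\Delta_{vv}=0$ for $v\in\cV$. This changes only $X$. For $j\ne k$ and $Q\ne Q_0$, the vector $A_{Q,\cV\cap Q}X_{\cV\cap Q,j}=\Delta_{Q,j}$ is now supported on $\cN_j^*$. By (i), $X_{\cV\cap Q,j}=0$. So $X$ is supported on column $k$, and we remove it by subtracting multiples of the $A_{:,v}e_k^\top$.

What remains is $\Delta=YA_{\cU,:}\in\mathcal L_k$, with $Y$ supported on the rows $Z$. Lemma~\ref{lem:core} for the block $Q_0$ shows that each $Y_{:,u}$ is a multiple of $e_u$.
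\end{proof}

\subsection{From the differential to uniqueness}

Put $c_i=CTe_i$, $b_j=e_j^\top TB$ and $D_j=\spn\{c_i:i\in\bN_j^+\}$. The space $\cT(G)$ is spanned by the matrices $c_ib_j$ with $j\to i$.

\begin{lemma}\label{lem:three}
For generic $G$:
\begin{itemize}
\item[(a)] the differential of $M$ is injective;
\item[(b)] if $k\in\cC$, $\xi\in\CC^{\cC}$ and $\xi b_k\in\cT(G)$, then $\xi\in D_k$;
\item[(c)] for each $u\in\cU$, $c_u\ne0$ and $\bigcap_{j\in J_u}D_j=\spn(c_u)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\Delta$ be supported on the edges and lie in the kernel. Expand it in the family \eqref{eq:trivial} for some $k\in\cC$. Since $\Delta$ has zero diagonal and $\cU\cap\cV=\emptyset$, the coefficients of $e_uA_{u,:}$ with $u\ne k$ and of all $A_{:,v}e_v^\top$ vanish. So $\Delta$ is supported on row $k$ and column $k$. Three different choices of $k$ give $\Delta=0$.

(b) Write $\xi=CT\zeta$. For some $\Delta$ supported on the edges, $\zeta e_k^\top-\Delta$ lies in the kernel on $\mathcal L_k$. Comparing $k$-th columns with \eqref{eq:trivial}, we see that $\zeta$ is a vector supported on $\bN_k^+$ plus a combination of columns of $A_{:,\cV}$. The latter is annihilated by $CT$.

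(c) Since $u\in\cC$, the vector $c_u$ contains the entry $T_{uu}$, which is generically nonzero. Also $c_u\in D_j$ for all $j\in J_u$. It remains to show that the intersection has dimension at most one.

Take a generic member of $\{A\in\cA:A_{Z,\cV}=0\}$. Properties (i) and (iii) still hold, as they do not involve $A_{Z,\cV}$. The kernel of $CT$ is the column span of $A_{:,\cV}$, which now equals $\bigcap_Q\ker\pi_Q$. Hence $CT\zeta\mapsto(\pi_Q\zeta)_Q$ identifies $\CC^{\cC}$ with the direct sum of the spaces $F$ of all blocks. It identifies $D_j$ with the direct sum of their subspaces $F_j$. By (iii), the intersection lies in $\spn(c_u)$ at this point.

By (i), the $c_i$ with $i\in\cN_j^*$ are independent at this point. They span $D_j$ for every $G$, because $CTA_{:,j}=0$ when $j\in\cV$. So the $D_j$ have constant dimension on a Zariski neighborhood of the point. There the dimension of their intersection is upper semicontinuous, and hence generically at most one.
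\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Omega$ be a nonempty Zariski-open set on which Lemma~\ref{lem:three} holds and all modules are nonzero. Let $G$ be generic and $M(G')=M(G)$. By Lemma~\ref{lem:fibre}, $G,G'\in\Omega$ and $\cT(G')=\cT(G)$.

For $i\in\cB$ and $j\in\cC$, the vectors $c_i$ and $b_j$ are a column and a row of $M$. Hence $c_i'=c_i$ and $b_j'=b_j$. If $u\in\cU$ and $j\in J_u\cap\cC$, it follows that
\[
c_u'b_j=c_u'b_j'\in\cT(G')=\cT(G),
\]
so $c_u'\in D_j$ by (b). For $u\notin Z$ this covers all of $J_u$, and (c) gives $c_u'\in\spn(c_u)$.

Let $u\in Z$ and $j\in J_u\cap\cV$. Then
\[
\sum_{i\in\bN_j^+}A'_{ij}c_i'=CT'A'e_j=0 .
\]
Every $i\ne u$ in this sum lies outside $Z$, so $c_i'\in\spn(c_i)\subset D_j$. As $A'_{uj}\ne0$, we again get $c_u'\in D_j$. Thus (c) gives $c_u'\in\spn(c_u)$ for $u\in Z$ too.

Since $c_u'\neq0$ for all $u\in\cU$, we have $CT'=CT\Lambda$ for an invertible diagonal matrix $\Lambda$. By Lemma~\ref{lem:algebra},
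\[
0=CT'(G-G')TB=CT\Lambda(G-G')TB .
\]
The matrix $\Lambda(G-G')$ is supported on the edges, so (a) yields $G'=G$. The argument used only (M1)--(M3) and \eqref{eq:hyp}, so it applies to all EMPs of the fixed graph at once.
\end{proof}

\begin{corollary}\label{cor:min}
In the setting of Theorem~\ref{thm:main}, with validity as in Definition~\ref{def:valid}, the following hold with probability tending to one.
\begin{enumerate}
\item If $p<1/4$, the minimal EMPs have cardinality $n$. Exciting any $\lfloor n/2\rfloor$ nodes and measuring the others gives one.
\item If $p\ge1/4$, the minimal EMPs have cardinality $2\sqrt p\,n+O(n^{14/15})$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:known}, a valid EMP has cardinality at least $\max\{n,2\sqrt{|\cE|}\}$. Recall that $|\cE|=pn^2+O(n\kappa)$. If $p<1/4$, every split into halves satisfies \eqref{eq:hyp}. If $p\ge1/4$, the integer $\big\lceil(|\cE|+n^{29/15})^{1/2}\big\rceil$ lies between $n/2$ and $n$. Take $\cB$ and $\cC$ of this size with union $\cW$.
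\end{proof}

\section{Understanding locked pairs and the threshold}\label{sec:examples}

\subsection{Example A}

Take the edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$, a graph also discussed in \cite{Cheng}. Node $2$ is not a dource and node $3$ is not a dink, so either the excitation of $2$ or the measurement of $3$ may be omitted. Omitting both still meets all conditions of Proposition~\ref{prop:known}.

However, $\Gamma(2,3)$ has rows $3,4$ and columns $1,2$, and its only adjacencies are $(3,2)$ and $(4,1)$. The pair $(2,3)$ is therefore locked. Indeed, the only nonconstant entries of $M$ are then
\[
G_{21},\qquad G_{43},\qquad G_{42}G_{21}+G_{43}G_{31},
\]
and a change in $G_{42}$ can be offset by a change in $G_{31}$.

\subsection{Example B}

Take the loop $1\to2\to3\to4\to1$ with $\cB=\{1,2\}$ and $\cC=\{3,4\}$. The conditions of Theorem~\ref{thm:nec} hold, and $|\cB||\cC|=|\cE|$. Yet every path from $\cB$ to $\cC$ passes through node $2$, so $M$ has rank one. It carries three parameters for four modules, and the EMP is invalid, in agreement with \cite{loops}. Thus the scattering hypothesis cannot simply be deleted from Theorem~\ref{thm:scattered}.

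Theorem~\ref{thm:main} shows that such bottlenecks play no role in dense random networks, except possibly near the counting bound. For $p=1/2$, all directed graphs on $n$ labeled nodes are equally likely. In all but a vanishing fraction of them, one may leave any $29\%$ of the nodes unexcited and any other $29\%$ unmeasured. With $30\%$ of each, the counting bound fails. A minimal EMP has cardinality $(\sqrt2+o(1))n$.

\section{Conclusion}\label{sec:conclusion}

Dources and dinks are the obstructions to omitting one excitation or one measurement, and locked pairs are the only further obstruction to omitting one of each. In any topology, these local tests decide the validity of every scattered EMP. In large random networks of fixed density, the positions of the omissions cease to matter: an EMP that excites or measures every node is valid once $|\cB||\cC|$ exceeds the number of modules by $n^{29/15}$.

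We have not characterized all valid EMPs of all networks. Theorem~\ref{thm:main} is asymptotic, and its proof requires very large $n$. It leaves open the range $0\le|\cB||\cC|-|\cE|<n^{29/15}$, as well as random networks whose density tends to zero.

\end{document}
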